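\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{center}
{\Large Ridesharing with Profit Constraint When Each Trip Has Few Matches}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
The ridesharing with profit constraint (RPC) problem of Gu and Liang asks for disjoint matches that serve as many passengers as possible and meet a profit target. For large vehicle capacity $\lambda$, they suggest capping the number of matches kept for each trip. We ask how a cap $\Delta$, with $2\le\Delta\le\lambda$, changes the approximability of the instance that remains. Let $\rho=\log_\Delta(\lambda+1)/(40(\lambda+1))$. For fixed $\lambda$ and $\Delta$, we give a deterministic polynomial-time $\frac{\rho}{4}$-approximation algorithm. It allows negative profits and meets any target up to $\rho/2$ times the maximum profit. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both the ratio and the range of targets are optimal up to absolute constants when $\lambda$ is large and $\Delta\ge\ln^2\lambda$. In the same range, the best ratio for maximizing profit alone, which is weighted set packing with bounded element frequency, is $\Theta(\log_\Delta\lambda/\lambda)$. For smaller caps we determine the best randomized ratio for profit within a factor $O(\log\log\lambda)$. Thus a cap removes the $O(1/\lambda)$ barrier of set packing exactly when $\Delta=\lambda^{o(1)}$.

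\section{Introduction}

A ridesharing system that works in batches first lists feasible matches, each consisting of a driver and at most $\lambda$ passengers, and then selects disjoint matches from the list. Maximizing the profit of the selection is the \emph{Ridesharing with Profit} (\textbf{RP}) problem. Gu and Liang~\cite{GL} introduced the \emph{Ridesharing with Profit Constraint} (\textbf{RPC}) problem, in which the profit must reach a target $c$ and the objective is the number of passengers served. They solve it exactly for $\lambda=1$. For $\lambda\ge2$, their algorithm LS2 has ratio $\frac{2}{3\lambda}$ when only matches of non-negative profit are allowed and $c$ is suitably below the profit of a greedy solution.

The full list can be exponentially long in $\lambda$. Gu and Liang therefore suggest limiting the number of matches that contain any one trip~\cite[Section~2]{GL}. Their experiments also impose limits, of 20 drivers per passenger and 500 matches per driver. These limits are introduced to save time, and the analysis makes no use of them. This leads to the question studied here.
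\begin{itemize}
\item Suppose that every driver and every passenger belongs to at most $\Delta$ listed matches. How well can RP and RPC be approximated, as a function of $\lambda$ and $\Delta$?
\end{itemize}
All optima in this paper refer to the listed matches. We do not study the loss caused by shortening the list.

RP is weighted $k$-set packing with $k=\lambda+1$. Without a cap, Berman's algorithm~\cite{Berman} has ratio about $2/k$, and inapproximability was shown in~\cite{HSS,LST,MZ}. Recent preprints~\cite{Almost,Settling} determine the best ratio to be $(4+o(1))/k$, under standard complexity assumptions. At the other end, $\Delta=2$ is essentially the independent set problem in graphs of maximum degree $k$. Improving on semidefinite rounding~\cite{Halperin}, Bansal, Gupta and Guruganesh~\cite{BGG} obtain ratio $\log^2k/k$ for that problem, up to powers of $\log\log k$. Corresponding hardness results appear in~\cite{AKS,BK}. For general $\Delta$, the conflict graph of the matches has degree up to about $k\Delta$, so the graph algorithms give no improvement on order $1/k$ once $\Delta$ reaches $\log^2k$. We know of no earlier result that determines the approximability between these two ends.

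Our contributions are the following, for $2\le\Delta\le\lambda$. Let $c^*$ be the maximum profit and let
\[
\rho=\frac{\ln(\lambda+1)}{40(\lambda+1)\ln\Delta}.
\]
\begin{enumerate}\setlength\itemsep{0em}
\item We give a deterministic $\frac{\rho}{4}$-approximation algorithm for RPC with profits of either sign and any target $c\le\rho c^*/2$. This includes the break-even target $c=0$. The method also gives ratio $\rho$ for RP.
\item For RP and large $\lambda$, we give a randomized algorithm with ratio $\Omega\bigl(\frac{\ln^2\lambda}{\lambda\Delta\ln\ln\lambda}\bigr)$, which is better for very small caps.
\item For large $\lambda$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every achievable ratio for RP or RPC is $O\bigl(\frac{\ln\lambda}{\lambda\ln(1+\Delta/\ln\lambda)}\bigr)$. So is the largest fraction of $c^*$ that can always be met as a target. The first result is therefore optimal up to constants for $\Delta\ge\ln^2\lambda$.
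\end{enumerate}
The algorithms run in polynomial time for fixed $\lambda$ and $\Delta$. Their advantage is asymptotic, and they do not improve the known ratios at the capacity of a private car. Our range of targets is also incomparable with that of LS2, since the greedy profit can lie anywhere between $c^*/(\lambda+1)$ and $c^*$.

Our rounding procedure builds on work on graphs whose neighborhoods have small chromatic number~\cite{Alon,Johansson}. Moving weight onto a random independent set of a neighborhood is Johansson's idea, which was applied to rounding in~\cite{BGG}. The one-pass form of the procedure follows Martinsson and Steiner~\cite{MS}, and Dhawan~\cite{Dhawan} analyzes a process of this kind by entropy. We use a version with a separate guarantee for each fractional value. Processing the matches in increasing order of value then makes the loss depend only on $\log\Delta$, however small the values are. The hardness proof combines Chan's theorem~\cite{Chan}, random sparsification~\cite{Trevisan,LM} and the affine plane gadget of Lee, Svensson and Thiery~\cite{LST}. To respect the cap, we use many small planes for each variable and let the arity of the constraints grow with $\lambda$.

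Section~\ref{sec-prelim} gives the notation and a linear relaxation. Section~\ref{sec-rpc} presents the algorithm for RPC, and Section~\ref{sec-small} treats small caps. Section~\ref{sec-hard} proves the hardness result, and Section~\ref{sec-concl} lists what remains open.

\section{Preliminaries}\label{sec-prelim}

An instance is a hypergraph $H(V,E,w)$ whose vertices are drivers and passengers. Each edge $e$ consists of one driver and a set $R(e)$ of passengers with $1\le|R(e)|\le\lambda$. It has an integer profit $w(e)$, which may be negative. A \emph{matching} $M$ is a set of pairwise disjoint edges, and we write $w(M)=\sum_{e\in M}w(e)$ and $R(M)=\bigcup_{e\in M}R(e)$. RP maximizes $w(M)$, and its optimum is $c^*\ge0$. RPC maximizes $|R(M)|$ subject to $w(M)\ge c$. An algorithm has \emph{ratio} $\alpha\le1$ if it returns a feasible matching with at least $\alpha$ times the optimal value, in expectation if the algorithm is randomized.

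Throughout, $k=\lambda+1$ and $2\le\Delta\le\lambda$. We say that $H$ has \emph{cap} $\Delta$ if every vertex lies in at most $\Delta$ edges. For example, limits of $a$ drivers per passenger and $b$ matches per driver give cap $ab$. Two distinct edges are \emph{neighbors} if they intersect. This relation defines the \emph{conflict graph} on $E$, whose maximum degree is less than $k\Delta$. Distances between edges are measured in this graph. Let $N(e)$ be the set of neighbors of $e$, and let $N[e]=N(e)\cup\{e\}$.

Let $P(H)$ be the set of vectors $x\in[0,1]^E$ such that, for every $f\in E$, some probability distribution $\mu_f$ on the matchings $J\subseteq N[f]$ satisfies
\begin{equation}\label{eq-local}
\Pr_{J\sim\mu_f}[e\in J]=x_e\qquad\text{for all }e\in N[f].
\end{equation}
With the numbers $\mu_f(J)$ as additional variables, this is a linear system with at most $2^{k\Delta}+1$ variables per edge.

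\begin{property}\label{prop-P}
$P(H)$ is convex and contains the incidence vector of every matching. Every $x\in P(H)$ satisfies $\sum_{e\ni v}x_e\le1$ for every vertex $v$.
\end{property}
\begin{proof}
Convexity follows from linearity. For a matching $M$, concentrate $\mu_f$ on $M\cap N[f]$. If $v\in f$, then all edges containing $v$ lie in $N[f]$, and $J$ contains at most one of them.
\end{proof}

Whenever we round a vector $x\in P(H)$, we first delete the edges with $x_e=0$. For $0<u\le1$, define
\[
L(u)=3+2\ln(1/u).
\]
On this interval $L(u)$ is decreasing and $uL(u)$ is increasing.

\section{RPC with a cap}\label{sec-rpc}

\subsection{Rounding procedure}

The procedure \textbf{Round} receives $x\in P(H)$ with its distributions $\mu_f$, a linear order $\prec$ on $E$, and positive numbers $a_e$. It starts with $M=\emptyset$ and a \emph{weight} $z_e=a_e$ on each edge. It processes the edges in order, doing the following at the turn of $f$.
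\begin{enumerate}\setlength\itemsep{0em}
\item Set $y=z_f$ if $z_f\le1/2$, and $y=0$ otherwise.
\item Choose one of three actions, which defines a multiplier $\theta_e$ for each $e\in N(f)$ with $f\prec e$.
\begin{enumerate}\setlength\itemsep{0em}
\item With probability $y$, add $f$ to $M$ and set $\theta_e=0$.
\item With probability $y$, draw one matching $J\sim\mu_f$. Set $\theta_e=(1+2y)/x_e$ if $e\in J$, and $\theta_e=0$ otherwise.
\item With probability $1-2y$, set $\theta_e=1+y$.
\end{enumerate}
\item Replace $z_e$ by $\theta_ez_e$ for each such $e$.
\end{enumerate}
After $f$ is added, its later neighbors have weight zero and are never added. So $M$ is a matching. Action (a) makes the weights of these neighbors positively correlated. Action (b) cancels this correlation for every pair that conflicts.

\begin{property}\label{prop-step}
Condition on the history before the turn of $f$, and let $e,e'$ be later neighbors of $f$. Then, with $0\ln0=0$:
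\begin{enumerate}\setlength\itemsep{0em}
\item[(1)] $\E[\theta_e]=1$, and $\theta_e$ is either $0$ or at least $1$;
\item[(2)] $\E[\theta_e\theta_{e'}]\le1$ if $e$ and $e'$ are neighbors;
\item[(3)] $\E[\theta_e\ln\theta_e]\le z_fL(x_e)$.
\end{enumerate}
\end{property}
\begin{proof}
By~\eqref{eq-local}, $\E[\theta_e]=y(1+2y)+(1-2y)(1+y)=1$. The second claim of (1) is immediate. If $e$ and $e'$ are neighbors, then $J$ cannot contain both. Only action (c) contributes to their product, so
\[
\E[\theta_e\theta_{e'}]=(1-2y)(1+y)^2=1-3y^2-2y^3\le1.
\]
Finally, $y\le1/2$ and $y\le z_f$ give
\[
\E[\theta_e\ln\theta_e]=y(1+2y)\ln\frac{1+2y}{x_e}+(1-2y)(1+y)\ln(1+y)\le2y\ln\frac2{x_e}+y\le z_fL(x_e).\qedhere
\]
\end{proof}

Let $N^-(e)=\{f\in N(e)\mid f\prec e\}$.

\begin{lemma}\label{lem-round}
For every edge $e$ with $a_e<1/2$,
\[
\Pr[e\in M]\ge a_e\Bigl(1-\frac{L(x_e)}{\ln(1/(2a_e))}\sum_{f\in N^-(e)}a_f\Bigr).
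\]
\end{lemma}
\begin{proof}
Let $Z$ be the weight of $e$ at its own turn. By Property~\ref{prop-step}(1), $\E[Z]=a_e$, and $Z$ is either $0$ or at least $a_e$. In particular, $Z\ln(Z/a_e)\ge0$.

Fix $f\in N^-(e)$. A turn before that of $f$ updates neither, one or both of $z_e$ and $z_f$. By Property~\ref{prop-step}(1) and (2), in no case does it increase their product in expectation. Hence $\E[z_ez_f]\le a_ea_f$ at the start of the turn of $f$.

The quantity $z_e\ln(z_e/a_e)$ starts at zero and changes only at the turns of edges $f\in N^-(e)$. Since $\E[\theta_e]=1$, its conditional expected increase at such a turn is $z_e\E[\theta_e\ln\theta_e]$. By Property~\ref{prop-step}(3), this is at most $L(x_e)z_ez_f$. Summing over the turns,
\[
\E[Z\ln(Z/a_e)]\le a_eL(x_e)\sum_{f\in N^-(e)}a_f.
\]
The left side is at least $\ln(1/(2a_e))\,\E[Z\mathbf 1_{Z>1/2}]$. The lemma follows because
\[
\Pr[e\in M]=\E[Z\mathbf 1_{Z\le1/2}]=a_e-\E[Z\mathbf 1_{Z>1/2}].\qedhere
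\]
\end{proof}

An edge with small $x_e$ has large $L(x_e)$. We let such edges go first, so that their earlier neighbors also have small values. The cap then bounds the sum of these values.

Let $\bar x_e$ be the smallest integer power of $2$ that is at least $\max\{x_e,1/(k\Delta)\}$. Color the conflict graph properly with $k\Delta$ colors. The \emph{standard order} sorts the edges by increasing $\bar x_e$, then by color, and then arbitrarily.

\begin{lemma}\label{lem-marginal}
With the standard order and $a_e=2\rho x_e$, Round satisfies $\Pr[e\in M]\ge\rho x_e$ for every edge $e$.
\end{lemma}
\begin{proof}
Let $\ell=\ln\frac1{4\rho}=\ln\frac{10k\ln\Delta}{\ln k}$. The inequalities $\ln k\le4k^{0.1}$ and $\ln k\le k/2$ give $\ell\ge0.9\ln k$, $\ell\ge2$ and $\rho\le1/50$. Let $S=\sum_{f\in N^-(e)}x_f$. By Lemma~\ref{lem-round}, it suffices to prove
\begin{equation}\label{eq-loss}
\frac{2\rho\,S\,L(x_e)}{\ell+\ln(1/x_e)}\le\frac12.
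\end{equation}
Every $f\in N^-(e)$ has $x_f\le\bar x_e$. Summing over the at most $k$ vertices of $e$, and using the cap and Property~\ref{prop-P}, we get $S\le k\min\{1,\Delta\bar x_e\}$.

Suppose that $x_e\ge1/(k\Delta)$. Then $\bar x_e\le2x_e$. As $L(u)$ decreases and $uL(u)$ increases, the function $\min\{1,2\Delta u\}L(u)$ is largest at $u=1/(2\Delta)$. Hence
\[
S\,L(x_e)\le k(3+2\ln(2\Delta))\le9k\ln\Delta.
\]
The left side of~\eqref{eq-loss} is then at most $18\rho k\ln\Delta/(0.9\ln k)=1/2$.

Suppose that $x_e<1/(k\Delta)$. Then $\bar x_e\le2/(k\Delta)$, so $S\le2$. Also $L(x_e)\le2(\ell+\ln(1/x_e))$. The left side of~\eqref{eq-loss} is at most $8\rho<1/2$.
\end{proof}

\subsection{Meeting the profit target}

Lower bounds on probabilities do not control negative profits, and a target must be met by the returned matching itself. The next lemma handles both points. In this subsection, a \emph{constant} depends only on $\lambda$ and $\Delta$.

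\begin{lemma}\label{lem-derand}
There is a computable constant $\beta$ with the following property. Given a rational $x\in P(H)$, with its distributions, and a rational $c\le\rho\sum_ew(e)x_e$, one can find in deterministic polynomial time a matching $M$ with
\[
w(M)\ge c\qquad\text{and}\qquad|R(M)|\ge\rho\sum_e|R(e)|x_e-\beta.
\]
\end{lemma}
\begin{proof}
We first express the procedure of Lemma~\ref{lem-marginal} through independent local choices. Draw in advance, independently for each $f$, a matching $J_f\sim\mu_f$ and a uniform number $\xi_f\in[0,1)$. At the turn of $f$, take action (a) if $\xi_f<y$, action (b) if $y\le\xi_f<2y$, and action (c) otherwise.

Passing from an edge $e$ to an earlier neighbor strictly decreases the pair $(\bar x_e,\text{color of }e)$ in lexicographic order. There are at most $T=k\Delta(1+\lceil\log_2(k\Delta)\rceil)$ such pairs. So the outcome at $e$ depends only on choices within distance $T$ of $e$.

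By induction over these pairs, the number $y$ at the turn of $f$ has only a constant number of possible values. They are rationals of polynomial length and can be listed. Cut $[0,1)$ at all these values and their doubles. It is then enough to record the interval that contains $\xi_f$. We can therefore compute exactly, by enumeration, the probability $\pi_e$ that Round selects $e$.

By Lemma~\ref{lem-marginal}, $\pi_e\ge\rho x_e$. Toss an independent coin that retains $e$, if selected, with probability $\rho x_e/\pi_e$. Let $M$ now denote the retained edges. Then $\Pr[e\in M]=\rho x_e$, and so
\begin{equation}\label{eq-invariant}
\E[w(M)]\ge c,\qquad\E[|R(M)|]\ge\rho\sum_e|R(e)|x_e.
\end{equation}
Call the interval of $\xi_f$, the matching $J_f$ and the coin of $f$ together the \emph{seed} of $f$. The seeds are independent, each has a constant number of values, and every combination of values gives a matching.

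We now fix seeds one at a time while keeping~\eqref{eq-invariant}, in the manner of pipage rounding~\cite{AS}. Choose any edge $f$ as the \emph{current} edge. Suppose that some $f'$ at distance more than $2T$ from $f$ has an unfixed seed. No event $e\in M$ depends on both seeds. Hence both expectations in~\eqref{eq-invariant} are affine functions of the pair of distributions of these two seeds.

Maximize $\E[|R(M)|]$ over this pair, subject to $\E[w(M)]\ge c$. The present pair is feasible, so~\eqref{eq-invariant} is preserved. Apart from non-negativity, the program has two equations and one inequality. An optimal basic solution thus has at most three positive probabilities, and one of the two distributions is concentrated on a single value. Fix that seed, make the other edge current, and repeat. Every seed other than the current one is fixed or has its original distribution, so all these programs have coefficients of polynomial length.

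When no such $f'$ remains, all unfixed seeds are within distance $2T$ of the current edge $f$. Try all their values and take a matching of largest profit. Its profit is at least $c$ by~\eqref{eq-invariant}. These seeds affect only edges within distance $3T$ of $f$, of which there are at most $(k\Delta)^{3T}$. So $|R(M)|$ is within $\beta=\lambda(k\Delta)^{3T}$ of its expectation.
\end{proof}

\subsection{Algorithm}

Algorithm \textbf{CapRPC} has three steps.
\begin{enumerate}\setlength\itemsep{0em}
\item Maximize $\sum_e|R(e)|x_e$ over $x\in P(H)$, subject to $\rho\sum_ew(e)x_e\ge c$.
\item Apply Lemma~\ref{lem-derand} to obtain a matching.
\item Among this matching and all matchings of $H$ with at most $4\beta/\rho$ edges and profit at least $c$, output one that serves the most passengers.
\end{enumerate}

\begin{theorem}\label{thm-rpc}
Fix $2\le\Delta\le\lambda$. On instances with cap $\Delta$, arbitrary integer profits and target $c\le\rho c^*/2$, CapRPC is a deterministic polynomial-time algorithm for RPC with ratio $\rho/4$. RP with cap $\Delta$ has a deterministic polynomial-time algorithm with ratio $\rho$.
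\end{theorem}
\begin{proof}
Since $c\le c^*$, an optimal RPC solution $M^*$ exists. Let $x^\circ\in P(H)$ be the average of the incidence vectors of $M^*$ and of a matching with profit $c^*$. Then $\rho\sum_ew(e)x^\circ_e\ge\rho(c+c^*)/2$. If $c\ge0$, this is at least $\rho c^*/2\ge c$. If $c<0$, it is at least $\rho c/2\ge c$. So $x^\circ$ is feasible in Step~1, and the optimum of that step is at least $|R(M^*)|/2$.

The matching of Step~2 therefore meets the target and serves at least $\rho|R(M^*)|/2-\beta$ passengers. This is at least $\rho|R(M^*)|/4$ unless $|R(M^*)|<4\beta/\rho$. In that case Step~3 examines $M^*$ itself.

For RP, choose $x\in P(H)$ maximizing $\sum_ew(e)x_e$, and apply Lemma~\ref{lem-derand} with $c=\rho\sum_ew(e)x_e\ge\rho c^*$.
\end{proof}

The proof for RP does not distinguish drivers from passengers. It applies to weighted $k$-set packing whenever each element lies in at most $\Delta$ sets.

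\section{RP with a very small cap}\label{sec-small}

When $\Delta$ is much smaller than $\ln\lambda$, it helps to give neighbors negatively correlated initial weights. We use a smooth form of the Gaussian rounding of~\cite{KMS,Halperin}. Semidefinite rounding is also combined with Johansson's method in~\cite{BGG}. As is customary, we treat the semidefinite program and the Gaussian variables as exact; finite precision costs an arbitrarily small fraction of the ratio.

Let $t=\frac12\ln k$, assume $t\ge16$, and let $p=t^2/(16k\Delta\ln t)$. Algorithm \textbf{CapRP} deletes the edges of non-positive profit and then proceeds as follows.
\begin{enumerate}\setlength\itemsep{0em}
\item Maximize $\sum_ew(e)x_e$ over $x\in P(H)$ and vectors $v_0$ and $v_e$, $e\in E$, such that $\|v_0\|=1$, $\langle v_0,v_e\rangle=\|v_e\|^2=x_e$, and $\langle v_e,v_f\rangle=0$ for neighbors $e,f$.
\item For $x_e>0$, let $u_e=(v_e-x_ev_0)/\sqrt{x_e}$. Draw a standard Gaussian vector $g$, and set
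\[
h_e=\exp\bigl(\sqrt t\,\langle g,u_e\rangle-t\|u_e\|^2/2\bigr).
\]
\item Run Round with $a_e=px_eh_e$, ordering the edges by increasing $x_e$.
\end{enumerate}

\begin{theorem}\label{thm-small}
For every fixed sufficiently large $\lambda$ and $2\le\Delta\le\lambda$, CapRP is a randomized polynomial-time algorithm for RP with cap $\Delta$. Its ratio is $p/2=\Omega\bigl(\frac{\ln^2\lambda}{\lambda\Delta\ln\ln\lambda}\bigr)$.
\end{theorem}
\begin{proof}
Every matching is feasible in Step~1, with $v_e\in\{0,v_0\}$. So it suffices to prove $\Pr[e\in M]\ge px_e/2$.

We have $\|u_e\|^2=1-x_e$, and $\langle u_e,u_f\rangle=-\sqrt{x_ex_f}$ for neighbors. Thus $\E[h_e]=1$, and for $f\in N^-(e)$,
\[
\E[h_eh_f]=\exp(-t\sqrt{x_ex_f})\le\exp(-tx_f).
\]
Under the probability measure with density $h_e$, the variable $\ln h_e$ is Gaussian with mean at most $t/2$ and variance at most $t$. Chebyshev's inequality gives $\E[h_e\mathbf 1_{\ln h_e>t}]\le4/t\le1/4$.

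Since $p\le k^{-3/4}/2$, the event $\ln h_e\le t$ implies $\ln(1/(2a_e))\ge t/2$. Apply Lemma~\ref{lem-round} for each $g$ in this event, and take expectations:
\begin{equation}\label{eq-gauss}
\Pr[e\in M]\ge px_e\Bigl(\frac34-\frac{2p}{t}\sum_{f\in N^-(e)}L(x_e)\,x_f\exp(-tx_f)\Bigr).
\end{equation}
Here $L(x_e)\le L(x_f)$. With $s=tx_f$, each summand is therefore at most
\[
\frac{s\exp(-s)\,(3+2\ln t+2\ln(1/s))}{t}\le\frac{5+2\ln t}{2t}\le\frac{2\ln t}{t},
\]
where we used $s\exp(-s)\le1/2$, $s\ln(1/s)\le1/2$ and $t\ge16$. There are fewer than $k\Delta$ summands. So the term subtracted in~\eqref{eq-gauss} is at most $4pk\Delta\ln t/t^2=1/4$.
\end{proof}

\section{Hardness of approximation}\label{sec-hard}

Let $G$ be a finite abelian group. A subgroup $C\subseteq G^K$ is \emph{balanced pairwise independent} if any two coordinates of a uniform element of $C$ are uniform on $G^2$. An instance of Max-$C$ consists of variables and an explicit probability distribution on constraints. A constraint specifies variables $v_1,\dots,v_K$ and shifts $b_1,\dots,b_K\in G$. An assignment $\alpha$ of values in $G$ satisfies it if $(\alpha(v_1)-b_1,\dots,\alpha(v_K)-b_K)\in C$. The \emph{value} of the instance is the maximum, over assignments, of the probability of satisfying a random constraint.

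\begin{theorem}[Chan~\cite{Chan}]\label{thm-chan}
Fix $K\ge3$, a finite abelian group $G$, a proper balanced pairwise independent subgroup $C\subset G^K$, and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish Max-$C$ instances of value at least $1-\varepsilon$ from those of value at most $|C|/|G|^K+\varepsilon$.
\end{theorem}

We call these the \emph{yes} case and the \emph{no} case.

\subsection{Reduction}

Let $\lambda$ exceed a sufficiently large absolute constant, and let $2\le\Delta\le\lambda$. Let $q$ be the largest power of $2$ not exceeding $\max\{2,(\Delta/\ln\lambda)^{1/3}\}$, and set
\[
K=\lceil10\log_q\lambda\rceil,\qquad B=\Bigl\lceil\frac{3q^3K}{\Delta}\Bigr\rceil,\qquad d=\Bigl\lfloor\frac{\lambda}{2KB}\Bigr\rfloor.
\]
If $\Delta\le8\ln\lambda$, then $q=2$ and $KB=O(\ln^2\lambda/\Delta)$. Otherwise, $B=O(1)$ and $\ln q=\Omega(\ln(1+\Delta/\ln\lambda))$. In both cases,
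\begin{equation}\label{eq-d}
d=\Omega\Bigl(\frac{\lambda\ln(1+\Delta/\ln\lambda)}{\ln\lambda}\Bigr),
\end{equation}
and in particular $q\le\sqrt\lambda\le d$.

Let $r$ be the least integer with $q^{r-1}\ge K$. Choose distinct vectors $\phi_1,\dots,\phi_K\in\F_q^r$ with first coordinate $1$, and let
\[
C=\{(\langle u,\phi_1\rangle,\dots,\langle u,\phi_K\rangle)\mid u\in\F_q^r\}.
\]
Any two of the $\phi_i$ are linearly independent. So $C$ is a balanced pairwise independent subgroup of $\F_q^K$, and $|C|\le q^r\le q^2K$.

Take an instance from Theorem~\ref{thm-chan} with $\varepsilon\le\min\{1/40,q^{-K}\}$. In the no case its value is at most $s=2q^2K/q^K$. Since $q^{K/2}\ge\lambda^5\ge2dq^2K$,
\begin{equation}\label{eq-s}
ds\le q^{-K/2}.
\end{equation}
Let $\pi(v)$ be the probability that variable $v$ occurs in a random constraint, and discard the variables with $\pi(v)=0$. Let $n$ be the least multiple of $8K$ that is at least the number of variables. The reduction has four steps.

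\begin{enumerate}
\item \emph{Sample constraints.} Create $\lceil\pi(v)n/K\rceil$ copies of each variable $v$. Since $\sum_v\pi(v)\le K$, there are at most $2n$ copies. Draw $m=dn/(8K)$ constraints independently. In each of them, replace every distinct variable by an independent uniformly random copy. Then delete every sampled constraint that contains a copy occurring in more than $d$ sampled constraints.

\item \emph{Create planes.} For each copy $v$, divide the remaining constraints that contain $v$ into $\lceil2d/q\rceil\ge2$ groups, possibly empty, of size at most $q/2$. For each pair of groups, create a new plane $\F_q^2$ whose points are passengers. Give the at most $q$ constraints $\gamma$ of these two groups distinct \emph{intercepts} $b_\gamma\in\F_q$ in this plane.

\item \emph{Create edges.} For each remaining constraint $\gamma$ and each assignment $\alpha$ to its copies that satisfies it, create an edge $e(\gamma,\alpha)$. For every copy $v$ in $\gamma$ and every plane of $v$ in which $\gamma$ has an intercept, the edge contains the line
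\[
\{(u,\alpha(v)u+b_\gamma)\mid u\in\F_q\}.
\]

\item \emph{Enforce the cap.} If a passenger lies in $j>\Delta$ edges, divide these edges into $\lceil j/\lfloor\Delta/2\rfloor\rceil$ classes of size at most $\lfloor\Delta/2\rfloor$. Replace the passenger by one new passenger for each pair of classes, contained in exactly the edges of those two classes. Finally, give each edge its own driver, pad it with private passengers to exactly $\lambda$ passengers, and give it profit $1$.
\end{enumerate}
Let $H$ be the resulting hypergraph. For fixed $\lambda$, the reduction takes randomized polynomial time.

\subsection{Analysis of the reduction}

\begin{property}\label{prop-H}
The padding in Step~4 is possible, and $H$ has cap $\Delta$. The maximum size of a matching in $H$ equals the maximum number of remaining constraints satisfied by one assignment to the copies.
\end{property}
\begin{proof}
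After Step~3, an edge has at most $K(\lceil2d/q\rceil-1)q\le2dK$ passengers. A point lies on one line of each of the $q$ slopes. Each line belongs to at most one constraint, and a constraint has at most $|C|$ satisfying assignments. So a point lies in $j\le q^3K$ edges.

Step~4 replaces a point, in each edge containing it, by at most $j/\lfloor\Delta/2\rfloor\le3j/\Delta\le B$ passengers. Before padding, an edge thus has at most $2dKB\le\lambda$ passengers. Each new passenger lies in at most $\Delta$ edges, and Step~4 does not change which edges intersect.

We claim that distinct edges $e(\gamma,\alpha)$ and $e(\gamma',\alpha')$ intersect if and only if $\alpha$ and $\alpha'$ disagree on a common copy. If they disagree on $v$, then both constraints have intercepts in some plane of $v$. The two lines in that plane have different slopes and therefore meet. If they agree on all common copies, then $\gamma\ne\gamma'$. In every shared plane their lines have equal slopes and different intercepts, so they are disjoint.

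Matchings are therefore exactly the families of mutually consistent satisfying assignments to distinct constraints. This proves the last statement.
\end{proof}

\begin{lemma}\label{lem-yes}
In the yes case, with probability at least $0.9$, $H$ has a matching of size at least $dn/(16K)$.
\end{lemma}
\begin{proof}
Give each copy the value of its variable in an optimal assignment. A sampled constraint is violated with probability at most $1/40$.

Any given copy occurs in a sampled constraint with probability at most $K/n$. Condition on one sampled constraint. It is deleted only if one of its at most $K$ copies occurs in at least $d$ others. This has probability at most
\[
K\binom md\Bigl(\frac Kn\Bigr)^d\le K\Bigl(\frac{3mK}{dn}\Bigr)^d=K\Bigl(\frac38\Bigr)^d\le\frac1{40}.
\]
So the expected number of violated or deleted constraints is at most $m/20$. By Markov's inequality, with probability at least $0.9$, at least $m/2$ constraints remain and are satisfied. Now apply Property~\ref{prop-H}.
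\end{proof}

\begin{lemma}\label{lem-no}
In the no case, with probability at least $0.9$, every matching of $H$ has size less than $6n/K$.
\end{lemma}
\begin{proof}
Fix an assignment to the copies. Choosing one uniform copy of each variable turns it into a random assignment to the original variables. The probability that a sampled constraint is satisfied equals the expected value of this random assignment, which is at most $s$.

Let $c=6n/K$, an integer. By independence and~\eqref{eq-s}, the probability that at least $c$ sampled constraints are satisfied is at most
\[
\binom mc s^c\le\Bigl(\frac{3ms}{c}\Bigr)^c\le(ds)^c\le q^{-Kc/2}=q^{-3n}.
\]
There are at most $q^{2n}$ assignments, and $q^{-n}\le0.1$. The lemma follows from a union bound and Property~\ref{prop-H}.
\end{proof}

\begin{theorem}\label{thm-hard}
For every sufficiently large $\lambda$ and every $2\le\Delta\le\lambda$, there is a number
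\[
\sigma=O\Bigl(\frac{\ln\lambda}{\lambda\ln(1+\Delta/\ln\lambda)}\Bigr),
\]
with an absolute implied constant, for which the following holds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does any of the following on instances with capacity $\lambda$, cap $\Delta$ and unit profits:
\begin{enumerate}\setlength\itemsep{0em}
\item[(1)] approximate RP with ratio $\sigma$;
\item[(2)] approximate RPC with target $c=0$ with ratio $\sigma$;
\item[(3)] find, with probability at least $1/2$, a matching of profit at least $c$ whenever $c\le\sigma c^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\sigma=96/d$, which has the stated order by~\eqref{eq-d}. Every matching of $H$ has $w(M)=|M|$ and $|R(M)|=\lambda|M|$.

Under the event of Lemma~\ref{lem-yes}, $\sigma c^*\ge6n/K$. An algorithm for (3), given target $6n/K$, then finds a matching of at least that size with probability at least $1/2$. An algorithm for (1) or (2) returns a matching of expected size at least $6n/K$. Sizes are integers between $0$ and $m$, so it reaches size $6n/K$ with probability at least $1/m$. In either case, polynomially many runs find such a matching with probability at least $0.9$.

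Under the event of Lemma~\ref{lem-no}, no such matching exists. We can therefore distinguish the two cases of Theorem~\ref{thm-chan} with error at most $0.2$.
\end{proof}

Theorems~\ref{thm-rpc}, \ref{thm-small} and~\ref{thm-hard} together answer the question of the introduction.

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\lambda$ be sufficiently large. Consider polynomial-time algorithms, possibly randomized, for fixed $\lambda$ and cap $\Delta$.
\begin{enumerate}\setlength\itemsep{0em}
\item[(1)] If $\ln^2\lambda\le\Delta\le\lambda$, then each of the following is $\Theta\bigl(\frac{\ln\lambda}{\lambda\ln\Delta}\bigr)$: the best ratio for RP, the best ratio for RPC with $c\le\rho c^*/2$, and the largest fraction of $c^*$ up to which every target can be met.
\item[(2)] If $2\le\Delta<\ln^2\lambda$, then the best ratio for RP lies between $\Omega(\sigma/\ln\ln\lambda)$ and $\sigma$.
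\item[(3)] For a cap $2\le\Delta(\lambda)\le\lambda$, RP admits ratio $\omega(1/\lambda)$ as $\lambda\to\infty$ if and only if $\Delta(\lambda)=\lambda^{o(1)}$. The same holds for RPC with $c\le\rho c^*/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\Delta\ge\ln^2\lambda$, then $\ln(1+\Delta/\ln\lambda)\ge\frac12\ln\Delta$. So $\sigma=O(\rho)$, which gives (1). If $\ln\lambda\le\Delta<\ln^2\lambda$, then $\sigma/\rho=O(\ln\Delta)=O(\ln\ln\lambda)$. If $\Delta<\ln\lambda$, then $\sigma=O(\ln^2\lambda/(\lambda\Delta))$ and Theorem~\ref{thm-small} applies. This gives (2).

For (3), $\lambda\rho\to\infty$ when $\Delta=\lambda^{o(1)}$. Otherwise, there is $\delta>0$ with $\Delta\ge\lambda^\delta$ for infinitely many $\lambda$, and $\lambda\sigma=O(1/\delta)$ for all large such $\lambda$.
\end{proof}

\section{Conclusion}\label{sec-concl}

A cap on the number of matches per trip changes the approximability of the selection problem as well as its size. For $\ln^2\lambda\le\Delta\le\lambda$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio is $\Theta(\log_\Delta\lambda)$ times $1/\lambda$. This order is attained for the number of passengers while a profit target of the best possible order is met exactly, even when some matches lose money.

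Three questions remain. For smaller caps our bounds for RP differ by a factor $O(\log\log\lambda)$, and Theorem~\ref{thm-small} does not handle a profit target. Our constants are not optimized, and it would be interesting to find the leading constant and relate it to the constant $4$ of the uncapped problem. Finally, a system may limit only the number of drivers per passenger and let each driver keep any number of matches. Our algorithms do not cover that case.

\begin{thebibliography}{99}\small\setlength\itemsep{0em}
\bibitem{AS} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
\bibitem{Alon} N.~Alon. Independence numbers of locally sparse graphs and a Ramsey type problem. \emph{Random Structures Algorithms} 9, 1996.
\bibitem{AKS} P.~Austrin, S.~Khot and M.~Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. \emph{Theory Comput.} 7, 2011.
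\bibitem{BGG} N.~Bansal, A.~Gupta and G.~Guruganesh. On the Lov\'asz theta function for independent sets in sparse graphs. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{Berman} P.~Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. \emph{SWAT}, 2000.
\bibitem{BK} A.~Bhangale and S.~Khot. UG-hardness to NP-hardness by losing half. \emph{CCC}, 2019.
\bibitem{Chan} S.~O.~Chan. Approximation resistance from pairwise-independent subgroups. \emph{J. ACM} 63(3), 2016.
\bibitem{Dhawan} A.~Dhawan. Fractional coloring via entropy. Preprint, 2026.
\bibitem{GL} Q.-P.~Gu and J.~L.~Liang. Algorithms for the ridesharing with profit constraint problem. arXiv:2310.04933, 2023.
\bibitem{Halperin} E.~Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. \emph{SIAM J. Comput.} 31, 2002.
\bibitem{HSS} E.~Hazan, S.~Safra and O.~Schwartz. On the complexity of approximating $k$-set packing. \emph{Comput. Complexity} 15, 2006.
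\bibitem{Johansson} A.~Johansson. The choice number of sparse graphs. Manuscript, 1996.
\bibitem{KMS} D.~Karger, R.~Motwani and M.~Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM} 45, 1998.
\bibitem{LM} E.~Lee and P.~Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. \emph{ITCS}, 2024.
\bibitem{LST} E.~Lee, O.~Svensson and T.~Thiery. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. arXiv:2409.17831, 2024.
\bibitem{MS} A.~Martinsson and R.~Steiner. Random independent sets in triangle-free graphs. \emph{Forum Math. Sigma}, 2025.
\bibitem{MZ} D.~Minzer and K.~Z.~Zheng. Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991, 2025.
\bibitem{Trevisan} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}, 2001.
\bibitem{Almost} Almost tight bound for weighted $k$-set packing. arXiv:2612.06893, 2026.
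\bibitem{Settling} Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
\end{thebibliography}

\end{document}
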